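# The Limits of Cumulative Oversampling: Tight Scaled Regret for Budgeted Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case $(1-1/\mathrm e)$-scaled regret of the cumulative oversampling (CO) algorithm of Wang et al. (2020) for budgeted influence maximization semi-bandits. With $n$ nodes, $m$ edges and $d$ features, it is $nT$ until $T\approx d^2m$, and then $dn\sqrt{mT}$ until $T\approx d^2n^2m$. At that point it *falls* to $d^2n^3$. The lower bound holds for every value of CO's hyper-parameter, and also for linear UCB with any radius and Thompson Sampling with any variance inflation. The square-root phase is caused by unequal node costs: with equal costs, the regret is $\min\{nT,d^2nm\}$. We also show that any edgewise upper confidence bounds, however tight, incur scaled regret $\Omega(n\sqrt{dT})$ for $d\lesssim T\lesssim dn^2$ when passed to the greedy oracle.

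## 1 Introduction

In a *stochastic bandit* problem, an agent learns unknown rewards from the outcomes of its own decisions. A common design perturbs an estimate of the unknown parameter and passes it to an optimization oracle. Upper Confidence Bound (UCB) algorithms add a deterministic bonus, and Thompson Sampling (TS) adds noise. In linear models, the frequentist analyses of TS inflate this noise by about $\sqrt d$ (Agrawal and Goyal 2013; Abeille and Lazaric 2017). Oh and Iyengar (2019) also take the maximum of several samples.

In influence maximization (IM) semi-bandits, the decision is a set of seed nodes and the reward is the size of the resulting cascade. The offline problem is NP-hard (Kempe et al. 2003). Performance is therefore measured by *scaled regret*, which compares the agent with a $1-1/\mathrm e$ fraction of the optimum. For linear edge weights, Wen et al. (2017) bound the scaled regret of a UCB algorithm by $\tilde O(dnm\sqrt T)$. Wang et al. (2020) add node costs and an expected budget, and call the problem Lin-IMB-L. They design a randomized greedy oracle and obtain the same rate with CO, which reuses all its past samples. The analysis of Liu et al. (2023) improves the UCB rate to $\tilde O(dn\sqrt{mT})$, with further gains from variance weighting under stronger smoothness conditions.

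Much less is known about lower bounds, because scaled regret can be negative. Wang and Chen (2018) make TS fail with an oracle built for that purpose, and Perrault (2022) shows that many natural oracles avoid this failure. The lower bounds of Kong et al. (2021) and Tajdini et al. (2024) concern greedy benchmarks and do not transfer to scaled regret. We know of no earlier $\sqrt T$ lower bound on the $(1-1/\mathrm e)$-scaled regret of these algorithms with the greedy oracle.

**Our contribution** We prove matching upper and lower bounds on the worst-case scaled regret of CO. Omitting logarithms, both in the rates and at the boundaries, they are:

| Horizon | Arbitrary costs | Equal costs |
|---|---|---|
| $T\lesssim d^2m$ | $nT$ | $nT$ |
| $d^2m\lesssim T\lesssim d^2n^2m$ | $dn\sqrt{mT}$ | $d^2nm$ |
| $T\gtrsim d^2n^2m$ | $d^2n^3$ | $d^2nm$ |

In the middle range, the guarantee of Wang et al. can thus be improved by a factor $\sqrt m$ and no further. With arbitrary costs, neither retuning CO nor replacing it by linear UCB or TS helps. Unequal costs raise the peak regret by a factor $n$, although the existing upper bounds do not distinguish the two models. We also show that $O(\ln n)$ fresh samples per round achieve the same rates as CO. Finally, we prove a lower bound that covers every estimator producing edgewise upper confidence bounds.

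Several ingredients come from earlier work. Harmonic costs appear in the tight example for greedy set cover of Chvátal (1979). Vial et al. (2022) show, for unscaled regret in cascading bandits, that variance-blind bonuses are costly on low-probability items. Adaptive sampling biases sample means (Shin et al. 2019), and Hamidi and Bayati (2020) add up such biases over $d$ coordinates to defeat uninflated TS. Ben Yahmed et al. (2026) give a different failure of small UCB radii. Slack in an approximation factor is known to give horizon-independent regret (see Quinn and Aggarwal 2026). Our main construction combines overestimation on $\Theta(m)$ edges with a greedy solution that has only $O(1)$ nodes of slack.

## 2 Budgeted IM Semi-Bandits

A network is a simple directed graph $(\mathcal V,\mathcal E)$ with at most $n$ nodes and at most $m$ edges. Under weights $w:\mathcal E\to[0,1]$, each edge $e$ is independently *live* with probability $w(e)$. A seed set $S$ activates itself and every node it reaches through live edges. The expected number of activated nodes is $f(S,w)$. It is monotone in both arguments and submodular in $S$ (Kempe et al. 2003). We write $f(y\mid S,w)=f(S\cup\{y\},w)-f(S,w)$.

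**Problem 1 (Lin-IMB-L).** The agent knows the network, node costs $\mathbf c>0$, a budget $B>0$, a horizon $T$, features $x_e\in\mathbb R^d$ with $0<\|x_e\|_2\le1$, and a bound $D\in[2,\sqrt d]$. The true weights are $\bar w(e)=x_e^\top\theta^*$ for an unknown $\theta^*$ with $\|\theta^*\|_2\le D$. In round $t$ the agent seeds a set $S_t$ and a fresh cascade runs. The agent sees the status of the edges $\mathcal E_t^o$ that leave activated nodes. Its expected total cost must be at most $B$.

Let $b=B/T$, and let $\mathrm{OPT}$ be the maximum of $\mathbb E f(S,\bar w)$ over random sets with $\mathbb E\,\mathbf c(S)\le b$. Averaging over rounds shows that the best total reward is $T\cdot\mathrm{OPT}$. With $\eta=1-1/\mathrm e$, the scaled regret is
$$R^\eta(T)=T\cdot\mathrm{OPT}-\frac1\eta\sum_{t=1}^T\mathbb E f(S_t,\bar w).$$

Throughout, $n\ge2$ and
$$C_0\ln n\le d\le n/C_0,\qquad C_0\,n\ln n\le m\le n^2,\qquad T\ge C_0,\tag{1}$$
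where $C_0$ is a sufficiently large absolute constant. In particular, $n$ and $d$ are large. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize.

## 3 Approximation Oracle

All algorithms below use `ORACLE-IMB` of Wang et al. (2020), with exact values of $f$ as in their regret theorem. Given weights $u$, it starts from $S=\emptyset$ and repeatedly appends a node maximizing $f(y\mid S,u)/\mathbf c(y)$. It stops once the cost exceeds $b$. If the last two sets are $S_-\subset S_+$, it outputs $S_+$ with probability
$$\frac{b-\mathbf c(S_-)}{\mathbf c(S_+)-\mathbf c(S_-)},$$
and $S_-$ otherwise. If $\mathbf c(\mathcal V)\le b$, it outputs $\mathcal V$. Our results hold under any tie-breaking.

The oracle always exceeds its nominal guarantee slightly (proved in Appendix D). Let $g(u)=\max_y f(\{y\},u)$.

**Theorem 1.** *If $u\ge\bar w$, the output $S$ satisfies*
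$$\mathbb E f(S,u)\ge\eta\,\mathrm{OPT}+\min\{1,\mathrm{OPT}\}/17.$$
*If all costs equal one, then also $\mathbb E f(S,u)\ge\eta\,\mathrm{OPT}+\min\{1,b\}\,g(u)/17$.*

## 4 Online Learning Algorithms for Lin-IMB-L

Define
$$M_t=I+\sum_{s\le t}\sum_{e\in\mathcal E_s^o}x_ex_e^\top,\qquad \theta_t=M_{t-1}^{-1}\sum_{s<t}\sum_{e\in\mathcal E_s^o}x_e\mathbf 1\{e\text{ is live in round }s\},$$
and let $\|x\|_t=(x^\top M_{t-1}^{-1}x)^{1/2}$.

**Definition 1.** In each round, an *oversampling rule* chooses a random score function $z_t$ and calls the oracle with
$$\tilde u_t(e)=\mathrm{Proj}_{[0,1]}\big(x_e^\top\theta_t+z_t(x_e)\|x_e\|_t\big).$$
It has *scale* $\rho\ge0$ and *spread* $\Lambda\ge1$ if the following hold on every instance with the given $n,m,d,D,T$.

- **(O1)** Either $z_t\ge\rho$ always, or in each round the rule draws a fresh $\tilde\theta_t\sim\mathcal N(\theta_t,\rho_t^2M_{t-1}^{-1})$ with $\rho_t\ge\rho$, and every estimate before projection is at least $x_e^\top\tilde\theta_t$.
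- **(O2)** For each edge $e$, $\ \mathbb P(\max_{t\le T}z_t(x_e)>\Lambda\rho)\le1/20$.

Let $\alpha_t=\sqrt{d\ln(1+tm/d)+4\ln t}+D$. Then $\alpha_1\ge\sqrt d$ and $\alpha_T/\alpha_1=O(\sqrt{\ln T})$. The class contains the following algorithms.

*Cumulative oversampling.* CO with hyper-parameter $v>0$ draws one sample per round, with $\rho_t=v\alpha_t$. Unrolling its recursion gives
$$z_t(x)=v\alpha_t\max_{s\le t}Z_s(x),\qquad Z_s(x)=\frac{x^\top(\tilde\theta_s-\theta_s)}{v\alpha_s\|x\|_s}.$$
For fixed $x$, each $Z_s(x)$ is standard normal given the past, so these variables are i.i.d. A Gaussian tail bound shows that CO has scale $v\alpha_1$ and spread $O(\ln T)$, for every $v$.

*Fresh oversampling.* FO($K$) draws $K$ new samples from the same distribution in each round and takes the edgewise maximum. Its spread is $O(\ln KT)$. The case $K=1$ is linear TS.

*Linear UCB.* The rule $z_t=v\alpha_t$ has spread $O(\sqrt{\ln T})$. A constant radius has spread one.

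We call three rules *standard*, all with $v=1$: CO, linear UCB, and FO($K_0$) with $K_0=\lceil6\ln(100nm)\rceil$.

## 5 Regret Analysis

The usual bandit lower bounds hide an action that is slightly better than the others. They say nothing about scaled regret, since a nearly optimal action has negative scaled regret. We need an instance on which the oracle is already at its approximation limit, so that small estimation errors push it below that limit.

**Theorem 2.** *Consider any oversampling rule with spread $\Lambda\le n$ and arbitrary scale.*

*(a) If $T\le c\,d^2n^2m/\Lambda^2$, some instance has $R^\eta(T)\ge c\min\{nT,\ dn\sqrt{mT}/\Lambda\}$.*

*(b) For every $T$, some instance has $R^\eta(T)\ge c\min\{T,\ d^2n^3/\Lambda^2\}$.*

*These instances have $\|\theta^*\|_2=1$. If $\rho\ge\sqrt d$, then (O2) is unnecessary and $\Lambda$ can be replaced by one.*

*Proof sketch (full proof in Appendix A):* A hub of cost one activates $N\approx n$ nodes. Cheap nodes activate only themselves and cost $(1+\Delta)/N,\ (1+\Delta)/(N-1),\dots$. A unit budget buys $\eta N-\Theta(\Delta N)+O(1)$ of them. We join the cheap nodes to the hub's in-neighbors by $\Theta(m)$ edges of weight zero. The rule overestimates a constant fraction of these edges by order $\rho\sqrt{d/(mT)}$. This hides an overcharge of $\Delta\asymp\rho\sqrt{dm/T}$, so the oracle passes over the hub.

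A second instance shows that $\rho$ must be at least of order $\sqrt d/\Lambda$. Otherwise one cascade biases the estimate enough to exclude the best seed for the rest of the campaign. Part (b) uses a single overpriced node and a small budget. $\square$

The standard rules match these bounds. Let $\ell=\ln(mT)$.

**Theorem 3.** *On every instance, each standard rule satisfies*
$$R^\eta(T)\le C\min\{nT,\ dn\sqrt{mT\ell^3}\}.$$
*If $T\ge Cd^2n^2m\ell^3$, then $R^\eta(T)\le Cd^2n^3\ell^3$. If in addition some node costs at most $b$, then $R^\eta(T)\le-cT$.*

The worst case over instances therefore drops by a factor of order at least $m/(n\ell^3)$ while the horizon grows by a factor $O(\ell^3)$. With equal costs, neither the square-root phase nor the drop occurs.

**Theorem 4.** *If all costs are equal, each standard rule satisfies $R^\eta(T)\le C\min\{nT,\ d^2nm\ell^3\}$. For $T\ge C\ln n$, some equal-cost instance has $R^\eta(T)\ge c\min\{nT,\ d^2nm\}$.*

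Theorems 3 and 4 are proved in Appendix B. One motivation for CO was to obtain tighter upper confidence bounds. Our last result, proved in Appendix C, limits what any such tightening can achieve.

**Theorem 5.** *Suppose an algorithm passes arbitrary estimates $\tilde u_t$ to `ORACLE-IMB` with budget $b$. Suppose also that $\mathbb P(\tilde u_t\ge\bar w)\ge1-2/t^2$ for $d\le t\le T$ on every instance. If $Cd\le T\le c\,dn^2$, then some instance has $R^\eta(T)\ge c\,n\sqrt{dT}$. This holds even if every edge is observed in every round.*

Our lower bounds concern algorithms that use this oracle and are not minimax bounds over all learners. We do not claim that Theorem 5 is tight.

## A Lower Bounds for Oversampling Rules

### A.1 Definitions

Let $q=d-1$, let $\mathbf e_0,\dots,\mathbf e_q$ be the standard basis, and set $\theta^*=\mathbf e_0$. A *unit edge* has feature $\mathbf e_0$ and hence weight one. A *null edge* has feature $\mathbf e_i$ with $i\ge1$ and hence weight zero. A list of null edges is *cyclic* if its features run cyclically through $\mathbf e_1,\dots,\mathbf e_q$. We write $\Phi$ for the standard normal distribution function.

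Let $k=\lfloor(n-2)/4\rfloor\ge n/5$ and $N=4k+1\ge4n/5$. A *ladder network* consists of:

- a hub $o$ of cost one;
- rungs $a_1,\dots,a_{3k}$, with costs specified later;
- $k$ relays and one isolated spare node, each of cost $n$;
- unit edges from the hub to every rung and relay, and from every relay to the hub;
- some null edges from rungs to relays.

Under $\bar w$, the hub activates $N$ nodes and a rung activates only itself. An oversampling rule gives all unit edges the same estimate, which we call $h$. For estimates $u$, let $U(a)$ be the sum of $u$ over the null edges leaving rung $a$.

### A.2 Preliminaries & concentration results

**Lemma 1.** *Assume (O1), and suppose every edge is unit or null. Condition on a history in which $M_{t-1}(i,i)\le\mu$ for all $i\ge1$. With probability at least $1-\exp(-\min\{s,q\}/150)$, the estimates on a given cyclic list of $s$ null edges sum to at least*
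$$\frac{s}{20}\min\{1,\rho/\sqrt\mu\}.$$

*Proof.* The matrix $M_{t-1}$ is diagonal, and coordinates $1,\dots,q$ of $\theta_t$ vanish. By (O1), each of these coordinates has an event on which its edges receive an estimate of at least $\min\{1,\rho/\sqrt\mu\}$. The events are independent and have probability at least $1-\Phi(1)>0.158$.

The list uses $s'=\min\{s,q\}$ features, each at least $s/(2s')$ times. By Hoeffding's inequality, at least $s'/10$ of their events occur, except with probability $\exp(-s'/150)$. $\square$

The next lemma is the central step. It requires nothing of $h$, so it also applies to rules that are not optimistic.

**Lemma 2.** *In a ladder network, let $b=1$ and $\mathbf c(a_i)=(1+\Delta)/(N-i+1)$, where $0<\Delta\le1/20$. Suppose $u$ equals $h$ on all unit edges and $U(a)\ge160\Delta/N$ for every rung. Then the oracle's output has expected true reward at most $\eta N-\Delta N/3+2$.*

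*Proof.* Let $S$ be a set of $j$ rungs with $\mathbf c(S)\le1$. Comparing the harmonic sum with an integral gives $(1+\Delta)\ln\frac{N+1}{N+1-j}\le1$. Hence
$$j\le(N+1)\big(1-\mathrm e^{-1/(1+\Delta)}\big)\le(N+1)(\eta-\Delta/3).\tag{2}$$
In particular, $3k-j-1\ge N/10$.

We claim that the oracle does not append $o$ to $S$. If $f(o\mid S,u)=0$, the spare node has a larger ratio. Otherwise choose $a\in\{a_1,\dots,a_{j+1}\}\setminus S$, so that $\mathbf c(a)\le(1+\Delta)/(N-j)$.

Under $u$, let $Q$ be the event that $S$ does not activate $o$, and let $P=\mathbb P(Q)>0$. Let $\pi$ be the probability, given $Q$, that some path $a\to r\to o$ is live. Both events are independent of the edges leaving $o$. Counting newly activated nodes gives
$$f(o\mid S,u)\le P\big(1+k+h(3k-j)\big)=P\big(N-j-(1-h)(3k-j)\big),\tag{3}$$
$$f(a\mid S,u)\ge P+(1-P)(1-h)+P\pi h(3k-j-1).\tag{4}$$
In (4), the first two terms count $a$ itself and the third counts the other rungs.

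Suppose $h\le1/2$. Then
$$f(o\mid S,u)\le\tfrac{19}{20}P(N-j)<\frac{P(N-j)}{1+\Delta}\le\frac{f(a\mid S,u)}{\mathbf c(a)}.$$

Now suppose $h>1/2$. By (3), it suffices to prove $f(a\mid S,u)>(1+\Delta)P$. For each relay $r$, let $Q_r$ be the event that no two-edge path $S\to r\to o$ is live. These events are independent, and their intersection is $Q$. Given $Q$, the edges $(r,o)$ are therefore independently live with probabilities
$$h_r=1-\frac{1-h}{\mathbb P(Q_r)}.$$

If some $h_r<1/4$, then $1-h>3P/4$, and so $P<2/3$. The second term of (4) then exceeds $P/4\ge\Delta P$.

If all $h_r\ge1/4$, then $\pi\ge1-\mathrm e^{-U(a)/4}\ge20\Delta/N$. The third term of (4) then exceeds $\Delta P$. This proves the claim.

It follows that $S_-$ consists of rungs, so its true reward is bounded by (2). The last node appended is either a rung, or a node of cost $n$ that is output with probability at most $1/n$. In both cases it adds at most one in expectation. $\square$

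**Lemma 3.** *If (O2) holds with $\Lambda\rho\le\sqrt q/1000$, then some instance has $R^\eta(T)\ge nT/20$.*

*Proof.* Let $b=1$ and $J=\lfloor n/16\rfloor$. The network has a node $o$ of cost one and $J$ isolated nodes of cost $1/J$. The remaining nodes cost $n$. They are:

- probes $p_1,\dots,p_q$, with edges $(o,p_i)$ and $(p_i,o)$ of feature $(\mathbf e_0+\mathbf e_i)/2$;
- $q$ followers of $o$, attached by unit edges;
- a gate $y_*$, with an edge $(o,y_*)$ of feature $x_*=(\mathbf e_0+q^{-1/2}\sum_{i\ge1}\mathbf e_i)/2$;
- $\lceil n/2\rceil$ followers of the gate, attached by unit edges.

The probe edges and the gate edge have weight $1/2$. Thus $\mathrm{OPT}\ge F:=f(\{o\},\bar w)\ge n/4$.

Isolated nodes have ratio $J$ and together exhaust the budget, while nodes of cost $n$ have ratio at most one. So only $o$ and isolated nodes are ever seeded. If $\tilde u_t(o,y_*)=0$, the ratio of $o$ is at most $1+2q<J$, and $o$ is not seeded.

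No data arrive before the first round that seeds $o$. In that round, let $N_i$ be the number of observed edges at probe $i$, and let $s_i$ be the sum of their centered outcomes. The pairs $(N_i,s_i)$ are independent. They equal $(1,-\frac12)$, $(2,0)$ and $(2,1)$ with probabilities $\frac12,\frac14,\frac14$. Hence
$$W_i=\frac{2s_i}{4+N_i}\in\{-\tfrac15,0,\tfrac13\}$$
has mean $-1/60$. For large $q$, Hoeffding's inequality gives $\sum_iW_i\le-q/100$ with probability at least $19/20$. Assume this event.

Let $A\ge q$ be the number of unit edges observed. Let $M'$ and $\theta'=\mathbf e_0+\phi$ be the design matrix and estimate obtained from this round with the gate edge omitted. The normal equations are
$$\phi_i+\frac{N_i(\phi_0+\phi_i)}4=\frac{s_i}2\quad(i\ge1),$$
$$(1+A)\phi_0+\sum_{i\ge1}\frac{N_i(\phi_0+\phi_i)}4=\sum_{i\ge1}\frac{s_i}2-1.$$
Writing $\Sigma=\sum_{i\ge1}\phi_i$, we obtain
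$$(1+A)\phi_0=\Sigma-1,\qquad \Sigma=\frac{\sum_iW_i+\zeta}{1+\zeta},\qquad \zeta=\frac1{1+A}\sum_i\frac{N_i}{4+N_i}\le\frac13.$$
Thus $\Sigma\le-q/200$ and $\phi_0<0$, so $x_*^\top\theta'\le\frac12-\sqrt q/400$.

Now include the gate outcome $\chi\in\{0,1\}$, and let $\lambda=x_*^\top M'^{-1}x_*\le1/2$. By the Sherman–Morrison formula, the fitted gate weight becomes
$$\frac{x_*^\top\theta'+\lambda\chi}{1+\lambda}\le-\frac{\sqrt q}{1000}$$
for large $q$. If also $z_t(x_*)\le\sqrt q/1000$ for all $t$, the next gate estimate is zero, since $\|x_*\|_t\le1$. No new data then arrive, and by induction $o$ is never seeded again.

So $o$ is seeded more than once with probability at most $1/10$. The expected total reward is at most $TJ+F(1+T/10)\le FT/2$. Hence $R^\eta(T)\ge FT(1-\frac1{2\eta})\ge nT/20$. $\square$

### A.3 Proof of Theorem 2

If $\Lambda\rho\le\sqrt q/1000$, Lemma 3 gives both parts. Otherwise we use only (O1), which remains true when $\rho$ is decreased. We may therefore set $\rho=\sqrt q/(1000\Lambda)\ge1/n$. The last assertion of the theorem follows by making this choice with $\Lambda=1$.

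**Part (a).** Use the ladder of Lemma 2 with
$$\Delta=\min\{1,\rho\sqrt{qm/T}\}/20000.$$
Give each rung $s=\min\{k,\lfloor m/(2n)\rfloor\}\ge m/(5n)$ null edges to distinct relays. List them rung by rung and assign features cyclically. There are $5k+3ks\le m$ edges, and each null feature occurs at most $m/q$ times. Every history therefore satisfies Lemma 1 with $\mu=mT/q$.

By (1) and a union bound, in each round, with probability at least $1-1/n$, every rung satisfies
$$U(a)\ge\frac m{100n}\min\Big\{1,\rho\sqrt{\frac q{mT}}\Big\}\ge\frac{200\Delta}n\ge\frac{160\Delta}N.$$
By Lemma 2, the expected reward in each round is at most $\eta N-\Delta N/3+3$. Since $\mathrm{OPT}\ge N$,
$$\eta R^\eta(T)\ge T(\Delta N/3-3).$$
The restriction on $T$ ensures $\Delta N\ge18$. So the right side is at least $T\Delta N/6$, as required.

**Part (b).** Use a ladder in which $a_1$ has a cyclic list of null edges to all $k$ relays, and no other rung has any. Let $a_1$ cost $2/N$ and the other rungs cost $n$. Set
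$$H=\min\{T/2,\ 10^{-9}\rho^2qn^3\},\qquad p=H/T,\qquad b=2p/N.$$
Seeding the hub with probability $b$ shows that $\mathrm{OPT}\ge2p$.

The ratio of $a_1$ is at least $N/2>1$, so the oracle's first node is $a_1$ or $o$. Either one exceeds the budget. The expected reward is $p$ in the first case and $2p$ in the second. In both cases the output is nonempty with probability at most $p$.

The first node is $a_1$ whenever $U(a_1)\ge64/N$. Indeed, if $h\le1/4$, then $f(\{o\},u)\le1+5kh<N/2$. If $h>1/4$, then
$$f(\{a_1\},u)\ge1+(1-\mathrm e^{-16/N})\frac{3k-1}4>2,$$
so the ratio of $a_1$ exceeds $N\ge f(\{o\},u)$.

Fix a round. By Markov's inequality, with probability at least $19/20$ there have been at most $20H$ nonempty seed sets so far. Each null feature occurs at most $n/(2q)$ times, so Lemma 1 then applies with
$$\mu=1+10Hn/q\le\rho^2n^4/8000^2.$$
It gives $U(a_1)\ge400k/n^2\ge64/N$, except with probability $\mathrm e^{-q/150}$.

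The hub thus comes first with probability at most $1/10$, and the expected reward is at most $1.1p$. Hence $\eta R^\eta(T)\ge(2\eta-1.1)H\ge H/7$. $\square$

## B Regret Analysis of the Standard Rules

### B.1 Preliminaries & concentration results

The next lemma refines the smoothness bound of Wang and Chen (2017) by using $g(u)$ as the coefficient.

**Lemma 4.** *Let $u\ge\bar w$, and let $\mathcal E^o$ be the edges observed from $S$ under $\bar w$. Then*
$$f(S,u)-f(S,\bar w)\le g(u)\,\mathbb E\sum_{e\in\mathcal E^o}\big(u(e)-\bar w(e)\big).$$

*Proof.* Couple the two cascades through independent uniform variables $\omega_e$. Reveal the set $I$ activated under $\bar w$, together with $\omega_e$ for all edges starting in $I$.

Any further node activated under $u$ is reached by a path whose last exit from $I$ uses an edge with $\bar w(e)<\omega_e\le u(e)$. The rest of that path uses unrevealed edges. So each such exit edge contributes at most $g(u)$ in conditional expectation. Finally, the event $e\in\mathcal E^o$ is independent of $\omega_e$. $\square$

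We use the following published bound (Wen et al. 2017, Lemma 2, restated as Lemma 3 of Wang et al. 2020). For each $t$, with probability at least $1-t^{-2}$,
$$|x_e^\top\theta_t-\bar w(e)|\le\alpha_t\|x_e\|_t\quad\text{for all }e.$$

Set $\beta=\alpha_T\big(1+\sqrt{2\ln(mK_0T^2)}\big)=O(\sqrt d\,\ell)$, and define
$$G_t=\{0\le\tilde u_t(e)-\bar w(e)\le\beta\|x_e\|_t\ \text{ for all }e\}.$$

For CO and FO($K_0$), the variable $z_t(x_e)/\alpha_t$ is unconditionally distributed as a maximum of $t$ or $K_0$ independent standard normals. For $t\ge K_0$, it is below one for some edge with probability at most $m\Phi(1)^{K_0}\le1/(100n)$. For every $t$, it exceeds $\sqrt{2\ln(mK_0T^2)}$ for some edge with probability at most $1/T$. For UCB it equals one. All three rules therefore satisfy
$$\mathbb P(\bar G_t)\le\frac1{100n}+\epsilon_t,\qquad \epsilon_t=\frac1{t^2}+\frac1T+\mathbf 1\{t<K_0\},\qquad \sum_t\epsilon_t\le K_0+3.\tag{5}$$

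Next let
$$X_t=\sum_{e\in\mathcal E_t^o}\min\{1,\beta\|x_e\|_t\},\qquad Y_t=\min\Big\{1,\sum_{e\in\mathcal E_t^o}\|x_e\|_t^2\Big\}.$$
We have $\det M_t\ge(1+Y_t)\det M_{t-1}$ and $\det M_T\le(1+mT/d)^d$. This gives the usual potential bound
$$\sum_tY_t\le\kappa:=2d\ln(1+mT/d)=O(d\ell).$$
Using Cauchy–Schwarz when $Y_t<1$, and $X_t\le m$ otherwise,
$$X_t\le\beta\sqrt{|\mathcal E_t^o|\,Y_t}+mY_t.\tag{6}$$

### B.2 Proof of Theorem 3

Let $\nu=\min\{1,\mathrm{OPT}\}$, and let $\mathbb E_t$ condition on the history and on $\tilde u_t$. On $G_t$, Theorem 1 and Lemma 4 give
$$\eta\,\mathrm{OPT}-\mathbb E_tf(S_t,\bar w)\le g(\tilde u_t)\,\mathbb E_tX_t-\nu/17.\tag{7}$$
Off $G_t$, the left side is at most $\mathrm{OPT}\le n\nu$. By (5),
$$\eta\,\mathrm{OPT}-\mathbb Ef(S_t,\bar w)\le n\,\mathbb EX_t-\frac\nu{17}+2n\nu\,\mathbb P(\bar G_t)\le n\,\mathbb EX_t-\frac\nu{34}+2n\epsilon_t.$$

Each active node has at most $n$ outgoing edges, and the oracle's output is feasible. So $\mathbb E|\mathcal E_t^o|\le\min\{m,n\,\mathrm{OPT}\}$. Summing over rounds and applying (6) and Cauchy–Schwarz,
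$$\eta R^\eta(T)\le n\beta\sqrt{\kappa T\min\{m,n\,\mathrm{OPT}\}}-\frac{\nu T}{34}+O(nm\kappa).\tag{8}$$

For $T\ge m$, the right side is $O(dn\sqrt{mT\ell^3})$. Together with the trivial bound $R^\eta(T)\le nT$, this proves the first claim.

Now let $T\ge Cd^2n^2m\ell^3$. If $\mathrm{OPT}\ge1$, the right side of (8) is at most $-T/68$. This case includes every instance in which some node costs at most $b$. If $\mathrm{OPT}<1$, maximizing over the value of $T\cdot\mathrm{OPT}$ bounds the first two terms of (8) by $9n^3\beta^2\kappa$. Since $m\le n^2$, the total is $O(d^2n^3\ell^3)$. $\square$

### B.3 Proof of Theorem 4

**Upper bound.** Rescale the costs to one. Averaging the two bounds of Theorem 1 replaces the right side of (7) by
$$g(\tilde u_t)\big(\mathbb E_tX_t-\min\{1,b\}/34\big)-\nu/34.$$
The oracle's output is nonempty with probability exactly $\min\{1,b\}$. By (6) and the AM–GM inequality,
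$$X_t\le\tfrac1{34}\mathbf 1\{S_t\ne\emptyset\}+10\beta^2mY_t.$$
The bound on $G_t$ is thus at most $10nm\beta^2\,\mathbb E_tY_t-\nu/34$. As before, $\bar G_t$ adds at most $\nu/50+2n\epsilon_t$. Hence
$$\eta R^\eta(T)\le10nm\beta^2\kappa+2n(K_0+3)=O(d^2nm\ell^3).$$

**Lower bound.** Take two directed cycles of $\lfloor n/3\rfloor$ unit edges each, and a source with unit edges to $\lfloor n/10\rfloor$ followers. Each follower has $\lfloor m/(4n)\rfloor$ null edges into each cycle. The null edges entering one cycle number at least $m/50$, and we make them a cyclic list. Each null feature then occurs at most $m/q$ times. All costs are one, and $b=H/T$ with $H=\min\{T,10^{-8}q^2m\}$. The oracle seeds a single node with probability $b$.

Fix a round. With probability at least $19/20$, at most $20H$ earlier seed sets were nonempty. Apply Lemma 1 with $\rho\ge\sqrt q$ and $\mu=1+20Hm/q\le qm^2/10^6$. Except with probability $2\mathrm e^{-q/150}$, the estimates entering each cycle sum to at least one.

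If $G_t$ also holds, all unit edges have estimate one. The source then has estimated value at least $2\eta\lfloor n/3\rfloor$, which exceeds that of any cycle node. So the chosen node has true value at most $n/10+1$.

By (5), for $T\ge C\ln n$ the failure probability, averaged over rounds, is at most $1/10$. Therefore
$$\eta R^\eta(T)\ge H\big(\eta\lfloor n/3\rfloor-n/10-1-n/30\big)\ge cnH.\qquad\square$$

## C Lower Bound for Arbitrary Upper Confidence Bounds

*Proof of Theorem 5.* Let $q=d-1$, $N=n-1$, $p=1/N$, $b=1$ and $\Delta=\frac14\sqrt{q/T}$. The range of $T$ ensures $\Delta\le1/4$ and $\Delta N>3$.

The network has a hub $o$ of cost one, an isolated spare node of cost $n$, and rungs $a_1,\dots,a_{N-1}$ with
$$\mathbf c(a_j)=\frac1{N-j+1}+(1+\Delta)p.$$
Split the rungs into $q$ groups of size at most $2N/q$. The hub has a unit edge to each rung. A rung in group $i$ has an edge to the hub with feature $p(\mathbf e_0+\mathbf e_i)$. The true parameter is $\mathbf e_0$, so these return edges have weight $p$, and $\mathrm{OPT}\ge N$.

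**The estimates must be too large.** Let $w^i$ be the weights for the parameter $\mathbf e_0+2\Delta\mathbf e_i$, which has norm at most two. It raises the return edges of group $i$ to $p'=(1+2\Delta)p$. Let $\mathbb P_i$ be the joint law of all edge statuses in all rounds and all internal randomness under this parameter. Then
$$\mathbb E_i\Big[\Big(\frac{d\mathbb P}{d\mathbb P_i}\Big)^2\Big]\le\Big(1+\frac{(p'-p)^2}{p'(1-p')}\Big)^{2NT/q}\le\exp(16\Delta^2T/q)=\mathrm e.$$
For $t\ge d$, Cauchy–Schwarz and the hypothesis under $\mathbb P_i$ give $\mathbb P(\tilde u_t\not\ge w^i)\le3/t$. So in any round $t$, except with probability $\min\{1,3q/t\}$, all unit edges have estimate one and all return edges have estimate at least $p'$. Assume this event.

**The hub is passed over.** Let the oracle's current set $S$ consist of $j$ rungs and cost at most one. Each rung costs at least $2/N$, so $j\le N/2$. If $f(o\mid S,\tilde u_t)=0$, the spare node beats the hub. Otherwise, any $a\in\{a_1,\dots,a_{j+1}\}\setminus S$ satisfies
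$$\frac{f(a\mid S,\tilde u_t)}{f(o\mid S,\tilde u_t)}\ge\frac{1+p'(N-j-1)}{N-j}\ge\frac1{N-j}+p'\Big(1-\frac2N\Big)>\mathbf c(a).$$
Thus the hub is never appended.

**The reward is too small.** Let $j=|S_-|$. The budget gives $\ln\frac{N+1}{N+1-j}+(1+\Delta)pj\le1$. Also $(1-p)^j\ge\mathrm e^{-pj}(1-p^2)^j\ge\mathrm e^{-pj}-1/N$. Hence
$$f(S_-,\bar w)=N-(N-j)(1-p)^j\le N-(N+1)\mathrm e^{-1+\Delta pj}+2\le\eta N-\frac{\Delta j}{\mathrm e}+2.$$
If $j\ge N/4$, this is at most $\eta N-\Delta N/11+2$. If $j<N/4$, the same bound holds, because each rung has value at most two and so $f(S_-,\bar w)\le N/2$. The last node appended adds at most two in expectation.

Summing over rounds, and charging $n$ for each exceptional round,
$$\eta R^\eta(T)\ge\frac{N\sqrt{qT}}{44}-4T-3nq\Big(1+\ln\frac T{3q}\Big).$$
For $Cd\le T\le c\,dn^2$, each subtracted term is at most a third of the first. $\square$

## D Proof of the Offline Result

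*Proof of Theorem 1.* We follow the budgeted greedy recursion (Khuller et al. 1999) and keep its second-order term. If $\mathbf c(\mathcal V)\le b$, the reward is $\mathrm{OPT}=|\mathcal V|$ and both claims hold.

Otherwise, let the appended nodes be $y_1,\dots,y_{j+1}$, with ratios $r_1,\dots,r_{j+1}$. For $i\le j$, put $\gamma_i=\mathbf c(y_i)/b$ and $F_i=f(\{y_1,\dots,y_i\},u)$, with $F_0=0$. Put $\gamma_{j+1}=1-\sum_{i\le j}\gamma_i$ and $F_{j+1}=\mathbb Ef(S,u)$. Then $F_i=F_{i-1}+\gamma_ibr_i$ for all $i\le j+1$.

Let $S^*$ be an optimal random set for $\bar w$. Monotonicity and submodularity give $\mathrm{OPT}\le\mathbb Ef(S^*,u)\le F_{i-1}+br_i$. Therefore
$$\mathrm{OPT}-F_i\le(1-\gamma_i)(\mathrm{OPT}-F_{i-1}).\tag{9}$$
We use $1-\gamma\le\mathrm e^{-\gamma-\gamma^2/2}$, $\ \sum_i\gamma_i^2\ge1/(j+1)$, and $\mathrm e^{-x}\le1-2x/3$ on $[0,\frac12]$. These yield
$$F_{j+1}\ge\mathrm{OPT}\Big(1-\mathrm e^{-1-\frac1{2(j+1)}}\Big)\ge\eta\,\mathrm{OPT}+\frac{\mathrm{OPT}}{3\mathrm e(j+1)}.$$
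Seeds activate themselves and $S_-$ is feasible, so $j\le\mathrm{OPT}$. The surplus is thus at least $\min\{1,\mathrm{OPT}\}/(6\mathrm e)$, and $6\mathrm e<17$.

With unit costs, $F_1=\min\{1,b\}g(u)$, $\ \gamma_1=\min\{1,1/b\}$, and $j+1\le2/\gamma_1$. If $F_1\ge\mathrm{OPT}$, then $F_{j+1}\ge F_1\ge\eta\,\mathrm{OPT}+F_1/\mathrm e$. Otherwise $x=F_1/\mathrm{OPT}$ lies in $[\gamma_1,1)$. Applying (9) from $i=2$ onward gives
$$1-\frac{F_{j+1}}{\mathrm{OPT}}\le\exp\Big(-1-(x-\gamma_1)-\frac1{2(j+1)}\Big)\le\mathrm e^{-1-x/4}\le\frac{1-x/6}{\mathrm e}.$$
The surplus is then at least $F_1/(6\mathrm e)$, which proves the second claim. $\square$
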